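# A Square-Root Law for the Sample Deciphering Time of Dynamic-Key ElGamal Encrypted Control Under Generic Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic-key encrypted control is designed on two premises: an attacker must decipher samples before using them, and the cost is proportional to their number. This paper examines both for ElGamal encryption with independent keys in one group of prime order $q$ and hidden update tokens. We prove that a classical generic-group attacker performing $T$ operations, precomputation included, learns no more than a missing-at-random sample of the plaintexts. The expected size of the sample is $O((T^2/q)\ln^6(qLT))$, where $L$ is the time horizon. The statement has no error term, holds for arbitrarily correlated plaintexts, and is tight up to the logarithmic factor. For a fixed stable linear Gaussian loop, a sufficiently long horizon $L\le q$, and a suitable quantizer, the generic cost of identification with small mean squared error $\gamma$ is therefore $\sqrt{q/\gamma}$ up to a factor $O(\ln^3q)$. To leading order, key updating saves half the security bits predicted by the proportional cost model.

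## I. Introduction

Encrypted control uses homomorphic encryption to evaluate a feedback law without exposing signals or gains [1]. One of its purposes is to keep the system model secret. Teranishi, Sadamoto, Chakrabortty, and Kogiso [2] quantified this secrecy for ElGamal encryption with a new key at every time step. They compared the number $N$ of samples needed for identification with the time needed to decipher them. Teranishi and Kogiso [3] turned this comparison into a design rule in which $N$ samples cost $2^\lambda N$ operations. Key updating then lowers the required security parameter $\lambda$ by $\log_2N$ bits. The same cost model has since been used for lattice-based encryption [4].

This rule describes one attack. An attacker could instead combine many ciphertexts and extract a statistic, such as an empirical correlation, without deciphering any sample. It could also share work between keys. For ElGamal the second possibility is real, because $N$ discrete logarithms in one group of order $q$ cost only $O(\sqrt{Nq})$ operations [5].

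The closest lower bounds do not exclude the first possibility. Yun [6] used hyperplane queries to show that $\sqrt{Nq}$ is optimal for computing $N$ logarithms generically. Auerbach, Giacon, and Kiltz [7] obtained square-root scaling for computational Diffie–Hellman problems and for hashed ElGamal, which is not homomorphic. Multi-instance security is also studied in [8], [9], further geometric search problems in [10], and a single decisional instance with preprocessing in [11]. Identification, however, requires the attacker to solve no individual instance. Faint information about many samples could be enough.

This paper shows that such information gives a generic attacker at most a polylogarithmic gain.

- **Theorem 1.** With independent keys and hidden update tokens, the entire view of a classical generic attacker performing $T$ operations reveals at most $O((T^2/q)\ln^6(qLT))$ samples, in the sense of Definition 4. Given those samples, the view says nothing more about the others, under any prior.
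- **Theorem 2.** For a stable linear Gaussian loop, this gives an error bound valid for every generic attacker and every estimator. Under the stated conditions on the horizon and quantizer, it determines the cost of identification up to $O(\ln^3q)$ for a fixed loop.

The matching attack is the known batch algorithm. The contribution is the converse, which to our knowledge is the first of its kind for unhashed ElGamal.

The difficulty lies in the comparisons between group elements that return "unequal." Together they have probability of order $e^{-\Theta(T^2/q)}$ in typical cases, so they cannot be treated as a small error. We show that, after conditioning on a few linear forms, the logarithm of this probability is a sum of terms that involve few plaintexts on average. The proof borrows Whitney's broken circuits [14], Kirkwood–Salsburg equations [15], the percolation method of counting lattice animals [16], and Greene's basis exchange [17]. Conditioning until the remainder is regular is an idea familiar from lifting theorems [18].

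Section II specifies the encryption scheme and the computational model. Section III defines the attack and the security notions. Section IV proves the expansion, and Section V derives the sample deciphering time from it. Section VI treats the security parameter, Section VII gives an example, and Section VIII concludes.

## II. Preliminaries

### A. Notation

Let $q\ge3$ be prime, let $\mathbb F$ be the field with $q$ elements, and let $[Q]=\{1,\dots,Q\}$. For $J\subseteq[Q]$, put $J_{>i}=\{j\in J:j>i\}$. The letter $C$ denotes absolute constants.

We use lists $\ell_1,\dots,\ell_Q$ of linear forms over $\mathbb F$, with repetitions and zero forms allowed. The span of the forms indexed by $J$ is $\langle J\rangle$, and subspaces of this kind are called *spanned*. An index set is independent, a basis, or a circuit (a minimal dependent set) modulo a subspace $U$ if its forms are. All bases are index sets. The common kernel of the forms in $U$ is $U^\perp$.

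### B. Dynamic-key ElGamal encryption

**Definition 1.** Let $g$ generate a group of order $q$. The plaintext at time $t\in\{0,\dots,L-1\}$ is the vector $g^{\mu_t}$, where $\mu_t\in\mathbb F^d$ and powers are taken entrywise. The transmitted elements are
$$g^{s_t},\qquad g^{r_t},\qquad g^{y_t},\qquad y_t=s_tr_t+\mu_t .$$
All $s_t\in\mathbb F$ and $r_t\in\mathbb F^d$ are uniform, mutually independent, and independent of $\mu=(\mu_t)_t$.

This is the eavesdropper's view of the scheme in [2] when every entry receives fresh randomness and update tokens are hidden. The vector $\mu_t$ may encode both the state and the gain. The outputs of the encrypted controller are then products of transmitted elements.

### C. Generic attackers

**Definition 2** (Shoup's model [12]). Group elements are represented by uniformly random distinct labels. A *generic attacker* starts with the label of $g$. One *operation* either reads a transmitted element or computes $a^\alpha b^\beta$ from elements $a,b$ already held and chosen $\alpha,\beta\in\mathbb F$. The attacker is classical and has finitely many random coins. All other computation is free. Its *view* consists of its coins and the labels it receives.

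A *test* asks whether an affine equation holds:
$$\sum_t(\alpha_{it}s_t+\beta_{it}^\top r_t+\eta_{it}^\top y_t)=e_i.\tag{1}$$
The following reduction is standard [6].

**Lemma 1.** The view of a generic attacker with $T$ operations can be generated from independent coins and the answers to $Q=T^2$ adaptively chosen tests.

*Proof.* The logarithm of each element held is a known affine function of $(s,r,y)$. Test each new element against all earlier ones. Reuse a label if some answer is yes, and otherwise draw an unused label. At most $T(T+1)/2\le T^2$ tests are needed. ∎

## III. Attack Scenario and Security Definition

### A. Attack scenario

As in [3], quantization is neglected in the dynamics, and the closed loop is
$$x_{t+1}=Ax_t+w_t,\qquad A=A_p+B_pF\in\mathbb R^{n\times n}.$$
Here $x_0,w_0,w_1,\dots$ are independent $\mathcal N(0,\sigma^2I)$ vectors with $\sigma>0$. The exponent $\mu_t$ is a fixed, public, measurable function of $x_t$.

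Fix a stable nominal matrix $A_0$ and put
$$\Gamma=\max_{|z|=1}\|(zI-A_0)^{-1}\|\ge1 .$$
For $0<\delta\le1/(2n\Gamma)$, let $\mathcal B$ be the set of matrices whose entries are within $\delta$ of those of $A_0$. By a Neumann series, each $A\in\mathcal B$ is stable and has resolvent norm at most $2\Gamma$ on the unit circle. The attacker knows $\mathcal B$, $B_p$, $F$, and $\sigma$. It outputs an estimate $\hat A$ with error $\epsilon=n^{-2}\|\hat A-A\|_F^2$.

### B. Security of the encrypted control system

**Definition 3.** The *identification cost* $T^*(\gamma)$ is the least $T$ for which some generic attacker with $T$ operations achieves $\max_{A\in\mathcal B}\mathbb E_A[\epsilon]\le\gamma$. Given an acceptable error $\gamma_c$, a defense period $\tau_c$, and a speed of $\Upsilon$ operations per second, the system is *secure* if $T^*(\gamma_c)>\Upsilon\tau_c$.

The next definition expresses what it means to learn only $N$ samples.

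**Definition 4.** A view *reveals at most $N$ samples* if it can be generated as a function of a finite-valued random variable $\omega$, with associated sets of times $S(\omega)$, such that:

1. for each value of $\omega$, the probability $\mathbb P_\mu(\omega)$ depends on $\mu$ only through $(\mu_t)_{t\in S(\omega)}$;
2. $\mathbb E_\mu|S(\omega)|\le N$ for every $\mu$.

The first condition is Rubin's missing-at-random property [13]. By Bayes' rule, under any prior, the law of $\mu$ given $\omega$ and $\mu_{S(\omega)}$ is simply the prior conditioned on the values $\mu_{S(\omega)}$.

## IV. Probability of Avoiding Hyperplanes

This section concerns arbitrary forms $\ell_1,\dots,\ell_Q$ on a finite-dimensional $\mathbb F$-space. For $c\in\mathbb F^Q$, put $H_i=\{v:\ell_i(v)=c_i\}$ and $H_J=\bigcap_{j\in J}H_j$. Let $Z(c)$ be the fraction of points that lie on no $H_i$ with $\ell_i\ne0$. We seek a local expansion of $\ln Z(c)$ that is valid for all $c$ at once.

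Fix an integer $\Lambda\ge\max\{2,\ln(Q+1)\}$, and put $\nu=32e^{17}\Lambda^2/q$.

### A. Regular forms

For $R$ independent modulo $U$, let $\mathsf N_U(R)$ be the number of bases of $U+\langle R\rangle$ modulo $U$. Define
$$\Xi(U)=\sum_{R\text{ independent mod }U}\nu^{|R|}\,\mathsf N_U(R)^{-1/\Lambda}.$$
If $U\subseteq X$ and $R$ is independent modulo $X$, then $\mathsf N_U(R)\le\mathsf N_X(R)$. Hence $\Xi$ is nonincreasing, and $1\le\Xi\le e^{\nu Q}$.

**Definition 5.** The forms are *regular* if $\Xi(X)\ge e^{-2\dim X/\Lambda^3}\,\Xi(0)$ for every spanned $X$.

Let $\mathsf m(R)=\nu^{|R|}\mathsf N_0(R)^{-1/\Lambda}/\Xi(0)$, a probability distribution on independent sets. Put $p_X(R)=\mathsf N_0(R)/\mathsf N_X(R)$ if $R$ is independent modulo $X$, and $p_X(R)=0$ otherwise.

**Lemma 2.** Let the forms be regular and let $X$ be spanned.

(a) We have $\sum_R\mathsf m(R)\,p_X(R)^{\Lambda^2+1/\Lambda}\ge e^{-3\dim X}$.

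(b) If $R$ is independent modulo $X$, and $K$ is independent with $\langle K\rangle\subseteq X$, then
$$\mathsf m(K\cup R)\ge(\nu/e)^{|K|}\,\mathsf m(R)\,p_X(R)^{1/\Lambda}.$$

(c) Let $R$ be independent modulo $X$, and let $U\subseteq X$ be spanned. The span of a uniformly random basis of $X+\langle R\rangle$ modulo $U$ contains $\langle R\rangle$ with probability at least $p_X(R)$.

*Proof.* (a) We have $\sum_R\mathsf m(R)p_X(R)^{1/\Lambda}=\Xi(X)/\Xi(0)$. Apply Jensen's inequality with exponent $\Lambda^3+1$.

(b) Every basis of $\langle K\cup R\rangle$ consists of a basis of $X+\langle R\rangle$ modulo $X$ and $|K|$ further indices. Thus $\mathsf N_0(K\cup R)\le Q^{|K|}\mathsf N_X(R)$. Now use $Q^{1/\Lambda}\le e$.

(c) Take a basis $I$ of $X\oplus\langle R\rangle$ modulo $U$ and a basis $I_0$ of $\langle R\rangle$. Laplace expansion of the determinant of $I$ gives a partition $I=I_1\sqcup I_2$ in which $I_1$ projects to a basis of $X/U$ and $I_2$ is a basis modulo $X$. Fix one such partition for each $I$.

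The map $(I,I_0)\mapsto(I_1\cup I_0,I_2)$ is injective, because $I_1$ is the part of $I_1\cup I_0$ outside $\langle R\rangle$. Its first component is a basis modulo $U$ whose span contains $\langle R\rangle$. There are $\mathsf N_0(R)$ choices for $I_0$ and at most $\mathsf N_X(R)$ values of $I_2$, which proves the claim. ∎

### B. Counting attached sets

Let $\Delta(c)$ consist of the independent sets $J$ for which no $i$ with $\ell_i\neq0$ satisfies $H_i\supseteq H_{J_{>i}}$. This is the broken circuit complex, and it is closed under taking subsets.

Fix a spanned subspace $B$ of dimension $b$. Assign to each spanned $Y$ with $Y\cap B=0$ an arbitrary vector $c_Y\in\mathbb F^Q$ and an arbitrary translate $\mathcal F_Y$ of $B^\perp$.

Let $K$ be a basis of such a $Y$, and form the hyperplanes with constants $c_Y$. A *witness* for $K$ is an index $i$ with
$$\ell_i\notin Y,\qquad H_i\supseteq\mathcal F_Y\cap H_K .$$
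Then $\ell_i\in B\oplus Y$. The *support* of the witness is the set of elements of $K$ that occur in the expansion of $\ell_i$ modulo $B$. Call $K$ *attached* if $K\in\Delta(c_Y)$ and the supports of its witnesses cover $K$.

**Lemma 3.** Let the forms be regular, and put $\theta=4e^5\Lambda^2/\nu=q/(8e^{12})$. Each of the following families has at most $e^{3b}\theta^k$ members of size $k$:

(a) the independent sets that are unions of circuits modulo $B$;

(b) the attached sets.

*Proof.* (a) Let $G$ be such a set, let $X=B+\langle G\rangle$, and let $R$ be independent modulo $X$. Then $G$ is the union of all circuits of $G\cup R$ modulo $B$, so $G\cup R$ determines $(G,R)$. Sum Lemma 2(b) over these pairs and use Lemma 2(a). The number of sets $G$, multiplied by $(\nu/e)^ke^{-3(b+k)}$, is at most one.

(b) We follow the same plan. An attached $K$ need not be recognizable inside $K\cup R$, so we first replace it by a set $K^*$ that can be recognized with a short piece of advice.

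For each pair of spanned subspaces $U\subseteq\hat X$, independently draw a uniform basis of $\hat X$ modulo $U$, and call its span $W(U,\hat X)$. Thus $\hat X=U\oplus W(U,\hat X)$.

Fix an attached $K$ of size $k$ with span $Y$. Put $X=B\oplus Y$, take $R$ independent modulo $X$, and put $\hat X=X+\langle R\rangle$. We move indices into an initially empty set $E$, and write $U=B+\langle E\rangle$ for the current span. All choices below follow a fixed rule.

*Step 1: Long supports.* While some witness has at least $\Lambda$ support elements outside $E$, move its support into $E$. This uses at most $k/\Lambda$ witnesses.

*Step 2: Short supports.* We continue in phases. At the start of a phase, $U=B+\langle K'\rangle$ for some $K'\subseteq K$. The *residual support* of a witness is its support minus $K'$, and it has fewer than $\Lambda$ elements.

If $K'\neq K$, choose a maximal family of witnesses with nonempty, pairwise disjoint residual supports. Each gives a pair $(o,P)$ consisting of the witness and its residual support. Throughout the phase, each pair satisfies
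$$\ell_o=u+w,\qquad0\ne u\in U,\qquad w=\sum_{j\in P}a_j\ell_j\ \text{ with all }a_j\ne0.\tag{2}$$

A phase consists of rounds. In a round, let $W=W(U,\hat X)$. The construction *fails* unless $\langle R\rangle\subseteq W$. If it does not fail, every pair with $P\ne\emptyset$ makes one move.

- *Ordinary move.* If some $j\in P$ has $\ell_j\notin W$, move one such $j$ from $P$ to $E$.
- *Exchange.* Otherwise $w\in W$, so $\ell_o\notin W$ by (2). Move $o$ into $E$, and replace the pair by $(j,P\setminus\{j\})$ with $j=\min P$.

Both moves preserve (2). They also preserve the fact that $E$, the sets $P$, and the untouched part of $K$ together form a basis of $X$ modulo $B$.

After fewer than $\Lambda$ rounds all sets $P$ are empty. Counting dimensions shows that $U=B+\langle K'\rangle$ holds again, with $K'$ enlarged by the chosen residual supports. By maximality, every nonempty residual support has become smaller. The construction therefore ends within $\Lambda^2$ rounds in total.

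Let $K^*$ be the final set $E$. It is a basis of $X$ modulo $B$ consisting of elements of $K$ and witnesses. Hence
$$\mathcal F_Y\cap H_{K^*}=\mathcal F_Y\cap H_K.\tag{3}$$
Since $U$ grows in every round, each round uses a fresh draw. By Lemma 2(c), the construction succeeds with probability at least $p_X(R)^{\Lambda^2}$.

*Step 3: Decoding.* Fix all the draws. We claim that a given set $K^*\cup R$ arises from at most $(4e\Lambda^2)^k$ successful pairs $(K,R)$.

The set determines $\hat X$. The first part of the advice lists the witnesses used in Step 1, which allows at most $(Q+1)^{k/\Lambda}\le e^k$ possibilities. Expanding them in $K^*\cup R$ modulo $B$ recovers their supports, and hence $E$ after Step 1.

In each round, a decoder that knows $E$ can compute $W$ and *see* the elements of $(K^*\cup R)\setminus E$ whose forms lie outside $W$. All of them belong to $K^*$, and they include every element moved in that round. For each element, in order of first sighting with ties broken by index, the advice states:

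- the round in which it is moved;
- whether it belongs to $K$;
- whether it is moved in the last exchange of its pair.

This allows at most $(4\Lambda^2)^k$ possibilities. The decoder follows the rounds until $|E|=k$. It obtains $K^*$, $R$, and $K_0=K\cap K^*$.

Each pair that makes an exchange omits exactly one element of $K$ from $K^*$, namely the index $j=\min P$ of its last exchange. The decoder knows the vector $w$ of that exchange, since it is the $W$-component of $\ell_o$. The other elements of $P$ later make ordinary moves. Therefore
$$w\in a_j\ell_j+\langle(K_0)_{>j}\rangle,\qquad a_j\ne0.\tag{4}$$
These vectors and $K_0$ span $Y$. The decoder thus knows $Y$, $c_Y$, $\mathcal F_Y$, and the flat (3).

Suppose that two attached sets $K$ and $\tilde K$ give the same data, and that one vector $w$ corresponds to omitted indices $j\in K$ and $\tilde\jmath\in\tilde K$ with $j<\tilde\jmath$. Applying (4) to both gives $\ell_j\in\langle\tilde K_{>j}\rangle$. Both $H_j$ and $H_{\tilde K_{>j}}$ contain the flat (3), so $H_j\supseteq H_{\tilde K_{>j}}$. This contradicts $\tilde K\in\Delta(c_Y)$. The omitted indices are therefore determined, and so is $K$.

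*Step 4: Counting.* For fixed draws, the sum of $\mathsf m(K^*\cup R)$ over successful pairs is at most $(4e\Lambda^2)^k$. Averaging over the draws and applying Lemma 2(b) gives
$$\sum_K(\nu/e)^k\sum_R\mathsf m(R)\,p_{B+\langle K\rangle}(R)^{\Lambda^2+1/\Lambda}\le(4e\Lambda^2)^k .$$
By Lemma 2(a), each inner sum is at least $e^{-3(b+k)}$. ∎

### C. Local expansion

**Lemma 4.** If the forms are regular, there are functions $\Phi_X:\mathbb F^Q\to\mathbb R$, indexed by the nonzero spanned subspaces, such that
$$Z(c)=\exp\sum_X\Phi_X(c),\qquad\sum_X\dim X\,\|\Phi_X\|_\infty\le2e^9Q/q .$$
Moreover, $\Phi_X(c)=\Phi_X(c')$ whenever some point $v$ satisfies $c_i'=c_i+\ell_i(v)$ for all $i$ with $0\ne\ell_i\in X$.

*Proof.* Write $\Delta=\Delta(c)$. For $J\in\Delta$ and $0\le z\le1/q$, define
$$Z_J(z)=\sum_{R:\ R\cap J=\emptyset,\ R\cup J\in\Delta}(-z)^{|R|}.$$

We first recall Whitney's identity $Z(c)=Z_\emptyset(1/q)$. For a point $v$, let $\mathcal A=\{i:\ell_i\ne0,\ v\in H_i\}$. A set $J\subseteq\mathcal A$ belongs to $\Delta$ exactly when no $i\in\mathcal A$ has $\ell_i\in\langle J_{>i}\rangle$. Adding or removing $\min\mathcal A$ does not affect this condition. Thus $\sum_{J\in\Delta,\,J\subseteq\mathcal A}(-1)^{|J|}$ is the indicator of $\mathcal A=\emptyset$. Averaging over $v$ gives the identity.

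*A linear system.* Fix a nonempty $J\in\Delta$, and let $B=\langle J\rangle$ and $b=|J|$. For $K\in\Delta$ independent modulo $B$, and $G$ disjoint from $K$, put
$$a_K=\sum_{K'\subseteq K}(-1)^{|K\setminus K'|}\,\mathbf 1[J\cup K'\in\Delta],$$
$$a'_{K,G}=\sum_{G'\subseteq G}(-1)^{|G\setminus G'|}\,\mathbf 1[G'\text{ is independent modulo }B+\langle K\rangle].$$
For $R\in\Delta$, two Möbius inversions express the indicator that $R$ occurs in $Z_J$ as $\sum_{K\sqcup G\subseteq R}a_Ka'_{K,G}$. Summing over $R$ gives
$$Z_J=Z_\emptyset+\sum_{\emptyset\neq K\sqcup G\in\Delta}a_K\,a'_{K,G}\,(-z)^{|K|+|G|}\,Z_{K\cup G}.\tag{5}$$

We have $|a_K|\le2^{|K|}$ and $|a'_{K,G}|\le2^{|G|}$. A Möbius coefficient of a subset-closed family vanishes unless its set is a union of minimal nonmembers, since toggling an uncovered element cancels the terms in pairs. Hence $a'_{K,G}\neq0$ forces $G$ to be a union of circuits modulo $B+\langle K\rangle$.

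Similarly, $a_K\ne0$ forces $K$ to be a union of minimal sets $P$ with $J\cup P\notin\Delta$. For such a $P$, some $H_i$ with $\ell_i\ne0$ contains $H_{(J\cup P)_{>i}}$. The expansion of $\ell_i$ involves all of $P$, by minimality. It also involves an element of $J$, because $P\in\Delta$. Thus $i$ is a witness with support $P$ for the constants $c$ and the translate $H_J$.

*Contraction.* Let $\mathsf w(B;Y,G)$ be the maximum, over $c$ and over $J\in\Delta(c)$ spanning $B$, of
$$\sum_{K:\ \langle K\rangle=Y,\ K\sqcup G\in\Delta(c)}|a_Ka'_{K,G}|\,q^{-|K|-|G|}.$$
For each $Y$, choose $c$ and $J$ to maximize the number of bases $K$ of $Y$ with $a_K\ne0$, and set $(c_Y,\mathcal F_Y)=(c,H_J)$. Apply Lemma 3(b) to this assignment and Lemma 3(a) to $B+Y$. Since $4e^{12}\theta/q=1/2$ and $b\ge1$,
$$\sum_{Y,G}\mathsf w(B;Y,G)\,(2e^9)^{\dim Y+|G|}\le\sum_{k,k'\ge0}e^{6b+3k}\Big(\frac{4e^9\theta}q\Big)^{k+k'}\le4e^{6b}\le\tfrac12e^{9b}.\tag{6}$$

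The operator in (5) is therefore a contraction in the norm $\max_{J\neq\emptyset}e^{-9|J|}|Z_J|$. Iteration gives $Z_J=\rho_JZ_\emptyset$. Here $\rho_J$ is the sum, over all finite sequences of steps $(K_1,G_1),\dots,(K_m,G_m)$ with $m\ge0$, of the products of the coefficients in (5).

Since $Z_\emptyset'=-\sum_{\{i\}\in\Delta}Z_{\{i\}}$ and $Z_\emptyset(0)=1$, we obtain
$$Z(c)=\exp\Big(-\int_0^{1/q}\sum_{\{i\}\in\Delta}\rho_{\{i\}}(z)\,dz\Big).\tag{7}$$

*Grouping.* The *type* of a sequence starting from $\{i\}$ is $(i;\langle K_1\rangle,G_1;\dots;\langle K_m\rangle,G_m)$. Put $B_l=\langle K_l\cup G_l\rangle$ and $X=\langle\{i\}\rangle+\sum_lB_l$. Then $\dim X\le2^{\sum_l\dim B_l}$.

The total contribution of a type to the integrand in (7) depends only on which subsets of $\{j:\ell_j\in X\}$ belong to $\Delta(c)$. It therefore has the stated translation invariance. Its supremum over $c$ and $z$ is at most the product of the corresponding weights $\mathsf w$.

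By induction from (6), for fixed $i$ and $m$ these products, multiplied by $2^{\sum_l\dim B_l}$, sum to at most $2^{-m}e^9$. Let $\Phi_X$ collect the contributions to the exponent in (7) of all types with span $X$. Summing over $m$ and $i$ proves the bound. ∎

## V. Sample Deciphering Time

Fix a deterministic algorithm that makes $Q\ge1$ adaptive tests, and let $\xi$ be its string of answers. Put
$$\kappa=Q/q,\qquad\Lambda=\lceil\ln(6qQL)\rceil .$$
The string $\xi$ determines the tests. Given the keys $s$, test (1) reads $\ell_i(r)=c_i(\mu)$, where
$$\ell_i(r)=\sum_t(\beta_{it}+s_t\eta_{it})^\top r_t,\qquad c_i(\mu)=e_i-\sum_t(\alpha_{it}s_t+\eta_{it}^\top\mu_t).$$
The forms depend only on $(s,\xi)$, and the plaintexts enter only the constants.

### A. Information contained in the answers

**Lemma 5.** Let $V_0$ be the span of the forms of the tests answered yes. For every $\mu$, we have $\mathbb E\dim V_0\le6\kappa$, and the entropy of $\xi$ is at most $13\kappa\Lambda$ nats.

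*Proof.* Regard each test as an affine equation in $r$ whose coefficients, including the constant term, are affine in $s$. We maintain an affine subspace $\Sigma\ni s$, initially $\mathbb F^L$. We also maintain *pivot tests*, all answered yes, and equally many *pivot coordinates* of $r$. The key of each pivot coordinate is constant on $\Sigma$, and the matrix of the pivot tests on these coordinates is invertible.

From a new test, subtract the combination of pivot tests that cancels the pivot coordinates. If all remaining coefficients vanish identically on $\Sigma$, the answer must be yes, and we record nothing.

Otherwise let $f$ be the first coefficient that does not vanish identically, with the constant term listed last. If the answer is yes, record the index of the test and proceed as follows.

1. If $f(s)=0$, record this fact and intersect $\Sigma$ with $\{f=0\}$.
2. If $f(s)\ne0$, then $f$ is not the constant term, so it multiplies a coordinate of some $r_t$. Record $s_t$, restrict $\Sigma$ accordingly, and add this test and coordinate to the pivots.

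The records determine $\xi$. If there are $k$ of them, then $\dim V_0\le k$.

Prescribe the indices and kinds of the first $j$ records. The procedure can then be run from $s$ alone, and $s$ stays uniform on the current $\Sigma$. Each record of the first kind imposes a condition of probability at most $1/q$. Given $s$, the records of the second kind impose independent linear equations on $r$. Hence
$$\mathbb P(k\ge j)\le\binom Qj(2/q)^j .$$
It follows that $\mathbb E2^k\le e^{4\kappa}$, so $\mathbb Ek\le6\kappa$.

There are at most $(2Qq)^k$ record lists of length $k$. The weights $(4Qq^2)^{-k}$ therefore sum to at most $1+1/q$ over all lists. By Gibbs' inequality, the entropy is at most $\mathbb Ek\cdot\ln(4Qq^2)+1/q\le13\kappa\Lambda$. ∎

### B. Plaintexts involved in a subspace

For a spanned $X$, let $D(X)$ be the set of times $t$ such that some relation $\sum_iu_i\ell_i=0$ among the forms lying in $X$ has $\sum_iu_i\eta_{it}\ne0$. This set increases with $X$.

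If $\mu$ and $\mu'$ agree on $D(X)$, then $c(\mu')-c(\mu)$ is annihilated by all these relations. Hence there is a point $v$ with
$$c_i(\mu')=c_i(\mu)+\ell_i(v)\quad\text{whenever }\ell_i\in X.\tag{8}$$

**Lemma 6.** Let $M(s,\xi)=\max_X(|D(X)|-\Lambda\dim X)$, where $X$ ranges over the spanned subspaces. For every $\mu$, we have $\mathbb EM\le15\kappa\Lambda$.

*Proof.* First fix $\xi$ and let $s$ be uniform. A spanned $X$ of dimension $k$ has a basis $I$ whose forms remain independent when restricted to the coordinates of some set $P$ of at most $k$ times. There are at most $(QL)^k$ candidate pairs $(I,P)$.

Fix such a pair, and condition on keys $s_P$ for which the restrictions are independent. Consider each test $h$ whose restriction lies in their span, and subtract the unique combination of the tests in $I$ that cancels this restriction. Let $D_h$ be the set of times outside $P$ at which the resulting test has a nonzero $y_t$-coefficient. This set depends only on $s_P$.

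The event $\ell_h\in\langle I\rangle$ prescribes $s_t$ for every $t\in D_h$. The relations obtained from these tests $h$ generate all relations in $\langle I\rangle$. Therefore
$$D(\langle I\rangle)\subseteq P\cup\bigcup_{h:\ \ell_h\in\langle I\rangle}D_h .$$

A minimal family $\mathcal H$ of tests with the same union satisfies $|\mathcal H|\le|\bigcup_{h\in\mathcal H}D_h|$. Summing over all families with this property gives
$$\mathbb E\big[e^{|D(\langle I\rangle)|}\,\big|\,s_P\big]\le e^k\sum_{\mathcal H}(e/q)^{|\bigcup_{h\in\mathcal H}D_h|}\le e^k(1+e/q)^Q .$$
Since $eQLe^{-\Lambda}\le1/(2q)$, summing over $(I,P)$ yields
$$q^{-L}\sum_se^{M(s,\xi)}\le(1+1/q)e^{e\kappa}\le e^{4\kappa}.$$

In the actual experiment $\mathbb P(s,\xi)\le q^{-L}$, so $\mathbb E[\mathbb P(\xi)e^M]\le e^{4\kappa}$. Jensen's inequality bounds $\mathbb EM$ by $4\kappa$ plus the entropy of $\xi$. Lemma 5 completes the proof. ∎

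### C. Number of revealed samples

**Theorem 1.** Consider the encryption scheme in Definition 1, with any $d$ and $L$. The view of any generic attacker performing $T\ge1$ operations reveals at most
$$C\,\frac{T^2}q\,\ln^6(qLT)$$
samples. Conversely, for $1\le N\le\min\{L,q\}$, the plaintexts at any $N$ times can be recovered with $2\sqrt{Nq}+O(Nd)$ operations.

*Proof.* Apply Lemma 1 and include the coins in $\omega$. It then suffices to treat a deterministic algorithm with $Q=T^2$ tests.

*Step 1: Regularization.* Given $(s,\xi)$, choose by a fixed rule a spanned $V\supseteq V_0$ that maximizes
$$\Theta(V)=|D(V)|/\Lambda-\Lambda^3\ln\Xi(V)-2\dim V .$$
For every spanned $X\supseteq V$, maximality gives
$$\frac{|D(X)\setminus D(V)|}\Lambda+\Lambda^3\ln\frac{\Xi(V)}{\Xi(X)}\le2\dim(X/V).\tag{9}$$
Both terms on the left are nonnegative. In particular, the restrictions of the forms to $V^\perp$ are regular.

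We have $\Theta(V)\ge\Theta(V_0)\ge-\Lambda^3\nu Q-2\dim V_0$. The definition of $M$ gives $\Theta(V)\le(2M-|D(V)|)/\Lambda$. Hence
$$|D(V)|\le2M+\Lambda^4\nu Q+2\Lambda\dim V_0 .$$
By Lemmas 5 and 6, $\mathbb E|D(V)|\le C\kappa\Lambda^6$.

*Step 2: Likelihood.* Choose a basis $I$ of $V$ by a fixed rule, and put $\zeta=(\ell_i(r)-c_i(\mu))_{i\in I}$. Prescribing $\zeta$ confines $r$ to a translate of $V^\perp$.

The tests with $\ell_i\in V$ are constant on this translate. Let $\chi(\mu)\in\{0,1\}$ indicate that their answers agree with $\xi$. All other tests are answered no in $\xi$, because $V\supseteq V_0$. Lemma 4 therefore gives
$$\mathbb P_\mu(s,\xi,\zeta)=q^{-L-\dim V}\,\chi(\mu)\,\exp\sum_{X\supsetneq V}\Phi_X(\mu).\tag{10}$$
By (8), $\chi$ depends only on $\mu_{D(V)}$, and $\Phi_X$ depends only on $\mu_{D(X)}$. The numbers $\phi_X=\max_\mu|\Phi_X(\mu)|$ satisfy $\sum_X\phi_X\dim(X/V)\le2e^9\kappa$.

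*Step 3: Random selection.* Given $(s,\xi,\zeta)$, select each spanned $X\supsetneq V$ independently with probability $1-e^{-\Phi_X(\mu)-\phi_X}$. This probability lies in $[0,2\phi_X]$. Let $\mathcal X$ be the selected family, and define
$$\omega=(s,\xi,\zeta,\mathcal X),\qquad S(\omega)=D(V)\cup\bigcup_{X\in\mathcal X}D(X).$$
Multiplying (10) by the probability of $\mathcal X$ cancels every unselected $\Phi_X$:
$$\mathbb P_\mu(\omega)=q^{-L-\dim V}\,\chi(\mu)\,e^{-\sum_X\phi_X}\prod_{X\in\mathcal X}\big(e^{\Phi_X(\mu)+\phi_X}-1\big).$$
This expression depends only on $\mu_{S(\omega)}$.

By (9), the conditional expectation of $|S(\omega)\setminus D(V)|$ is at most
$$\sum_X2\phi_X\cdot2\Lambda\dim(X/V)\le8e^9\kappa\Lambda .$$
Thus $\mathbb E_\mu|S(\omega)|\le C\kappa\Lambda^6$, which is the first claim.

*Step 4: Converse.* Tabulate $g^j$ for $0\le j<m=\lceil\sqrt{Nq}\rceil$. Multiply each of the $N$ public keys repeatedly by $g^{-m}$ until it meets the table. This takes at most $q/m$ steps per key and reveals $s_t$. Decryption takes $O(d)$ further operations per key. ∎

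The sample deciphering time is therefore $\sqrt{Nq}/\Upsilon$ up to logarithmic factors, for fixed $d$.

**Remark 1.** The theorem makes no assumption on the plaintexts. For example, suppose they encode $L$ independent uniform bits. Their parity remains uniform unless $|S(\omega)|=L$. Predicting it with constant advantage thus requires $T=\Omega(\sqrt{Lq}/\ln^3(qLT))$.

## VI. Encrypted Control System Design

### A. Information about the closed loop

The revealed set may depend on the trajectory, so a bound for fixed sampling times would not suffice.

**Lemma 7.** Suppose that $\omega$ satisfies Definition 4. For $A\in\mathcal B$, the Fisher information in $(\omega,x_{S(\omega)})$ about any single entry of $A$ is at most $40n\Gamma^2N$.

*Proof.* Write $S=S(\omega)$. The joint density is $k_\omega(x_S)\varphi(x_S)$, where $\varphi$ is the Gaussian marginal density and $k_\omega\in[0,1]$ does not depend on $(A,\sigma)$ once the attacker is fixed. Since $\omega$ takes finitely many values, we may differentiate the total mass under the integral. The information is therefore $-\mathbb E[\partial^2\ln\varphi(x_S)]$.

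Let $\mathsf S$ be the $L\times L$ delay matrix, and put $\mathcal G=(I-\mathsf S\otimes A)^{-1}$. Then $\|\mathcal G\|\le2\Gamma$, and the trajectory has covariance $\Sigma=\sigma^2\mathcal G\mathcal G^\top$.

Adding $h$ to entry $(i,j)$ of $A$ replaces $\mathcal G$ by $\mathcal G(I-h\mathcal D)^{-1}$. Here $\mathcal D=(\mathsf S\otimes E_{ij})\mathcal G$, with $E_{ij}$ the matrix unit. Consequently,
$$\pm\partial\Sigma\preceq4\Gamma\,\Sigma,\qquad\pm\partial^2\Sigma\preceq24\Gamma^2\,\Sigma .$$
These inequalities pass to the principal submatrix $\Sigma_S$.

Put $P_k=\Sigma_S^{-1/2}(\partial^k\Sigma_S)\Sigma_S^{-1/2}$ and $\bar x=\Sigma_S^{-1/2}x_S$. Then
$$-\partial^2\ln\varphi=\tfrac12\operatorname{tr}(P_2-P_1^2)+\bar x^\top(P_1^2-\tfrac12P_2)\bar x\le12\Gamma^2n|S|+28\Gamma^2\|\bar x\|^2 .$$
Differentiating the total mass with respect to $\sigma$ gives $\mathbb E\|\bar x\|^2=n\,\mathbb E|S|\le nN$, and the claim follows. ∎

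### B. Optimal security parameter

**Theorem 2.** Consider the scenario in Section III-A.

(a) For every encoding and horizon, any generic attacker with $T\ge1$ operations satisfies
$$\max_{A\in\mathcal B}\mathbb E_A[\epsilon]\ge\Big(Cn\Gamma^2\,\frac{T^2}q\ln^6(qLT)+\frac{\pi^2}{\delta^2}\Big)^{-1}.$$

(b) There is a constant $C_1\ge1$, depending only on $(A_0,\delta,\sigma)$, with the following property. Let $\gamma\le\delta^2/20$ and $C_1/\gamma\le L\le q$. Suppose that the plaintexts injectively encode, entry by entry, a quantized state $\tilde x_t$ with at most $\sqrt q$ levels per entry. Suppose also that $\mathbb E_A\|\tilde x_t-x_t\|^4\le(\gamma/C_1)^2$ for all $t$ and $A\in\mathcal B$. Then
$$\frac1{C\,\Gamma\sqrt n\,\ln^3q}\sqrt{\frac q\gamma}\ \le\ T^*(\gamma)\ \le\ C_1\sqrt{\frac q\gamma}.$$

*Proof.* (a) Give the entries of $A-A_0$ independent priors with density $\delta^{-1}\cos^2(\pi u/(2\delta))$ on $[-\delta,\delta]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\delta^2$.

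The van Trees inequality [19] states that the Bayes squared error for a scalar parameter is at least the reciprocal of the sum of the prior information and the average data information. Apply it to each entry with the others fixed, and bound the data information by Theorem 1 and Lemma 7. Averaging over the entries proves (a).

(b) Since $\gamma\le\delta^2/20$, we have $\pi^2/\delta^2\le1/(2\gamma)$. For $T\le q$, the lower bound follows from (a) and $\ln(qLT)\le3\ln q$. For $T>q$, it follows from $1/\gamma\le q$.

For the upper bound, recover $\tilde x_0,\dots,\tilde x_N$ using Theorem 1 and a table of the encoded levels. This takes $O(n\sqrt{Nq})$ operations. Put
$$\hat R_k=\frac1N\sum_{t<N}\tilde x_{t+k}\tilde x_t^\top,\qquad k=0,1,$$
and let $R_k$ be the same sums for the unquantized states. Output the projection of $\hat R_1\hat R_0^{-1}$ onto $\mathcal B$, or $A_0$ if $\hat R_0$ is singular.

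In what follows, implied constants depend only on $(A_0,\delta,\sigma)$. The matrix $R_1-AR_0$ is an average of martingale differences, so its mean squared norm is $O(1/N)$. The same bound holds for $R_0-\mathbb ER_0$, because the Gaussian covariances decay geometrically, uniformly on $\mathcal B$. Also $\mathbb ER_0\succeq\sigma^2I$. By the Cauchy–Schwarz inequality, $\mathbb E\|\hat R_k-R_k\|_F^2=O(\gamma/C_1)$.

By Markov's inequality, $\hat R_0\succeq\sigma^2I/2$ except with probability $O(1/N+\gamma/C_1)$. On this event,
$$\|\hat A-A\|_F\le2\sigma^{-2}\|\hat R_1-A\hat R_0\|_F ,$$
and otherwise $\epsilon\le4\delta^2$. Thus $\mathbb E_A[\epsilon]=O(1/N+\gamma/C_1)$. Take $N$ to be a sufficiently large multiple of $1/\gamma$, and then take $C_1$ sufficiently large. ∎

Let $\lambda=\frac12\log_2q$ be the generic bit security of one key, and define
$$\lambda^*=\log_2(\Upsilon\tau_c)-\tfrac12\log_2(1/\gamma_c).$$
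Under the conditions of Theorem 2(b) with $\gamma=\gamma_c$, the system is secure if
$$\lambda\ge\lambda^*+\log_2(\Gamma\sqrt n)+3\log_2\lambda+C ,$$
and it is not secure if $\lambda\le\lambda^*-\log_2C_1$. In the rule of [3], the coefficient of $\log_2(1/\gamma_c)$ is one. For ElGamal in a shared generic group, the correct coefficient is one half.

**Remark 2.** Apart from the admissible $\delta$, the lower bound depends on the gain only through the $H_\infty$ norm $\Gamma$. Minimizing this norm maximizes the guarantee. We do not claim that it maximizes $T^*$ itself.

## VII. Numerical Example

The example in [3] uses $\Upsilon=4.42\times10^{17}$, a defense period of ten years, and $N=785569$ samples. It selects $\lambda=68$.

Suppose that this security parameter is realized by a generic group with $q\approx2^{136}$. Count one group operation as one floating point operation, and ignore memory. The proportional model predicts a deciphering time of $2^{68}N/\Upsilon\approx16.6$ years. The attack in Theorem 1 recovers the same samples in about $2\sqrt{Nq}/\Upsilon\approx14$ days. The least integer $\lambda$ for which this attack takes more than ten years is $77$.

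These figures use only the attack. The constants in our lower bound are large, so it establishes the scaling law but does not certify parameters of this size.

## VIII. Conclusions

For dynamic-key ElGamal with independent keys and hidden tokens, every classical generic attack reveals no more than a sample of the plaintexts whose expected size is $T^2/q$ up to logarithmic factors. This justifies measuring security in deciphered samples. It also shows that the cost grows with the square root of their number.

The lower bound does not cover index calculus in finite fields, quantum attacks, or precomputation that is not charged to the attacker. Removing the logarithmic factors remains open. So does the question of whether the revealed sample can always be selected by a sequential algorithm that reads comparably few plaintexts.

## References

[1] K. Kogiso and T. Fujita, "Cyber-security enhancement of networked control systems using homomorphic encryption," *IEEE CDC*, 2015.

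[2] K. Teranishi, T. Sadamoto, A. Chakrabortty, and K. Kogiso, "Designing optimal key lengths and control laws for encrypted control systems based on sample identifying complexity and deciphering time," *IEEE Trans. Autom. Control*, vol. 68, no. 4, 2023.

[3] K. Teranishi and K. Kogiso, "Optimal controller and security parameter for encrypted control systems under least squares identification," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[4] J. Park and K. Kogiso, "Dynamic-key post-quantum encrypted control against system identification attacks," arXiv:2604.23564, 2026.

[5] F. Kuhn and R. Struik, "Random walks revisited: Extensions of Pollard's rho algorithm for computing multiple discrete logarithms," *SAC*, 2001.

[6] A. Yun, "Generic hardness of the multiple discrete logarithm problem," *EUROCRYPT*, 2015.

[7] B. Auerbach, F. Giacon, and E. Kiltz, "Everybody's a target: Scalability in public-key encryption," *EUROCRYPT*, 2020.

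[8] M. Bellare, T. Ristenpart, and S. Tessaro, "Multi-instance security and its application to password-based cryptography," *CRYPTO*, 2012.

[9] C. Brunetta, H. Heum, and M. Stam, "Multi-instance secure public-key encryption," *PKC*, 2023.

[10] B. Auerbach, C. Hoffmann, and G. Pascual-Perez, "Generic-group lower bounds via reductions between geometric-search problems: With and without preprocessing," IACR ePrint 2023/808.

[11] Akshima, T. Besselman, S. Guo, Z. Xie, and Y. Ye, "Tight time-space tradeoffs for the decisional Diffie–Hellman problem," IACR ePrint 2024/1171.

[12] V. Shoup, "Lower bounds for discrete logarithms and related problems," *EUROCRYPT*, 1997.

[13] D. B. Rubin, "Inference and missing data," *Biometrika*, vol. 63, 1976.

[14] H. Whitney, "A logical expansion in mathematics," *Bull. Amer. Math. Soc.*, vol. 38, 1932.

[15] D. Ruelle, *Statistical Mechanics: Rigorous Results*. Benjamin, 1969.

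[16] H. Kesten, *Percolation Theory for Mathematicians*. Birkhäuser, 1982.

[17] C. Greene, "A multiple exchange property for bases," *Proc. Amer. Math. Soc.*, vol. 39, 1973.

[18] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[19] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
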